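# On the Sharpness of Nonlinearly Stable Minima in GD and SGD: From $2/\eta$ to the Degree of the Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

According to linear stability analysis, gradient descent (GD) with step size $\eta$ can only remain near minima whose sharpness is at most $2/\eta$. Nonlinear terms break this rule, but the extent of the violation is known only in a few solvable models. We determine the largest possible violation for polynomial losses. If the loss has degree $p$ and the orbits that start near a minimum are bounded, then its sharpness $\lambda_{\max}$ is at most $p/\eta$. This holds in any dimension, for any Hessian and any type of motion, including chaos, and the constant is optimal for every $p$. For linear networks of depth $h$ the bound is $2h/\eta$, and it is attained at every depth. Above the threshold, a small random perturbation stays in a given bounded set with asymptotic probability at most $\log(p-1)/\log(\eta\lambda_{\max}-1)$. For stochastic gradient descent (SGD), we prove that one non-quadratic batch with sharpness above $p/\eta$ makes every moment of the iterates grow faster than any exponential. Hence the worst batch determines the threshold for stability in expectation up to the optimal factor $p/2$, whereas the linearized threshold can be wrong by a factor that grows with the sample size.

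## 1. Introduction

Much of what is known about the minima selected by gradient methods rests on one inequality. A minimum is linearly stable for GD only if its sharpness, the top eigenvalue of the Hessian, is at most $2/\eta$. Properties of the learned model, such as balanced layers or sparse predictors, are then deduced from this bound (Mulayoff and Michaeli, 2020; Nacson et al., 2022). The parallel theory for SGD uses the moments of the linearized iterates, and its thresholds average the curvature over the batches (Wu et al., 2018; Ma and Ying, 2021; Mulayoff and Michaeli, 2024).

Mulayoff and Stich (2026) showed that neither linearization is faithful. For GD, they characterized when a stable oscillation appears just above the linear threshold, extending Chen and Bruna (2023). In their quartic example the iterates stay bounded up to twice that threshold. For SGD, they proved that linear stability of all batches is sufficient for stability in expectation. They also proved that the expectation diverges if GD on one batch diverges faster than exponentially, a hypothesis on the global dynamics that they verified in an example.

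These findings leave two basic questions open. Does nonlinear stability imply *any* bound on the sharpness? And is the dominance of the worst batch a feature of special examples, or the rule? Bifurcation theory cannot decide either question, since it describes only small oscillations at step sizes close to $2/\lambda_{\max}$.

We answer both questions for polynomial losses. This class includes deep linear networks, matrix and tensor factorization, and networks with polynomial activations under the square loss. For GD, the constant $2$ in $2/\eta$ turns out to be the degree of a quadratic. For a loss of degree $p$ the correct bound is $p/\eta$, and above it an explicit fraction of small perturbations escapes (Thm. 5). The constant is attained by a linear network of every depth (Prop. 6). For general analytic losses, we bound the sharpness in terms of the amplitude of the motion (Thm. 7).

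We then turn to SGD and obtain a necessary condition for stability that can be read from the batch Hessians (Thm. 9). If $\lambda^*$ is the largest sharpness of a batch, the threshold lies between $2/\lambda^*$ and $p/\lambda^*$, and both ends occur. The necessary condition requires neither isolated minima nor interpolation (Cors. 10 and 11).

Our proofs compare two growth rates. After $t$ steps, the iterate is a polynomial of degree at most $(p-1)^t$ in the initialization, while its derivative at the minimum has size $(\eta\lambda_{\max}-1)^t$. When the second rate is larger, the unstable curve of the minimum is an entire function of order less than one, and such a function cannot stay small along the real line.

## 2. Preliminaries

Let $x^*$ be a local minimizer of $\mathcal L:\mathbb R^d\to\mathbb R$, with sharpness $\lambda_{\max}=\lambda_{\max}(\nabla^2\mathcal L(x^*))$. The GD map is $\psi(x)=x-\eta\nabla\mathcal L(x)$. We write $\psi^t$ for its $t$-fold iterate and $\mathcal D\psi$ for its Jacobian. Vector norms are Euclidean, also on $\mathbb C^d$, and $U_\delta=\{x\in\mathbb R^d:\|x-x^*\|\le\delta\}$.

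Since we seek necessary conditions, we use weak notions of stability.

**Definition 1 (Confinement).** The minimizer $x^*$ *confines GD with amplitude $R$* if there is $\delta>0$ such that $\|\psi^t(x)-x^*\|\le R$ for all $x\in U_\delta$ and $t\ge0$. It *confines GD* if this holds for some finite $R$.

Confinement allows cycles of any period, chaotic motion, and convergence to a different minimum.

For SGD, let $\mathcal L=\frac1n\sum_{i=1}^n f_i$ and $\hat{\mathcal L}_{\mathcal B}=\frac1B\sum_{i\in\mathcal B}f_i$. The iterates are
$$x_{t+1}=x_t-\eta\nabla\hat{\mathcal L}_{\mathcal B_t}(x_t),$$
where the $\mathcal B_t$ are uniform over the $N=\binom nB$ batches of size $B$, independent of each other and of $x_0$.

**Definition 2 (Boundedness in Expectation).** SGD is *bounded in expectation on a ball* if, for $x_0$ uniform on that ball, $\sup_t\mathbb E\|x_t\|^q<\infty$ for some $q>0$. It is *bounded in expectation at $x^*$* if this holds on some $U_\delta$.

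We use four classical inequalities (see Borwein and Erdélyi, 1995). They extend from scalar to vector or matrix coefficients by applying linear functionals.

**Lemma 3 (Bernstein, Markov, Chebyshev).** *Let $P$ be a univariate polynomial of degree at most $k$ with $\|P\|\le M$ on $[-\delta,\delta]$. Then:*

- *(a) $\|P'(0)\|\le kM/\delta$;*
- *(b) $\|P(z)\|\le Me^{k|z|/\delta}$ for all $z\in\mathbb C$;*
- *(c) $\|P'\|\le k^2M/\delta$ on $[-\delta,\delta]$;*
- *(d) the coefficient of $z^k$ has norm at most $(2/\delta)^kM$.*

For $\delta=1$, part (b) follows from the usual bound $M(|z|+\sqrt{1+|z|^2})^k$.

## 3. Warmup

We first show by a short argument where the degree comes from. We then give two examples in which the linearized threshold of SGD fails, in opposite directions.

### 3.1 The Degree of the Loss as a Stability Constant

**Proposition 4 (Growth of Perturbations).** *Let $\mathcal L$ be a polynomial of degree at most $p$, with $p\ge2$, and let $v$ be a unit top eigenvector of $\nabla^2\mathcal L(x^*)$. For all $\delta>0$ and $t\ge0$,*
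$$\max_{|s|\le\delta}\|\psi^t(x^*+sv)-x^*\|\ \ge\ \delta\left(\frac{|\eta\lambda_{\max}-1|}{p-1}\right)^{t}.$$
*In particular, if $x^*$ confines GD then $\lambda_{\max}\le p/\eta$.*

*Proof.* The polynomial $P(s)=\psi^t(x^*+sv)-x^*$ has degree at most $(p-1)^t$, and $P'(0)=(1-\eta\lambda_{\max})^tv$. Apply Lemma 3(a). ∎

For $p=2$ this is the classical bound. For the quartic $x^2/2-x^4/4$ it gives $\eta\le4$, which is where the bifurcation diagram of Mulayoff and Stich (2026) ends.

The constant cannot be lowered for any $p$. Let $T_k$ be the Chebyshev polynomial defined by $T_k(\cos\theta)=\cos k\theta$, and define a loss $g_p$ of degree $p$ by
$$g_p'(x)=x+T_{p-1}(x),\qquad x^*=\cos(\pi/p).\tag{1}$$
For $\theta=\pi/p$ we have $(p-1)\theta=\pi-\theta$. Hence $T_{p-1}(x^*)=-x^*$ and $T_{p-1}'(x^*)=p-1$, so $x^*$ is a local minimizer of sharpness $p$. The GD map $(1-\eta)x-\eta T_{p-1}(x)$ preserves $[-1,1]$ for every $\eta\le1=p/\lambda_{\max}$.

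### 3.2 Averaged Curvature Can Err in Both Directions

Suppose that $B=1$ and that the sample Hessians act along one common direction, with eigenvalues $\lambda_i$. The linearized mean-square threshold is then $\eta_{\rm lin}=2\sum_i\lambda_i/\sum_i\lambda_i^2$ (Wu et al., 2018).

First take $f_1=g_p$ and $f_2(x)=\frac12(x-x^*)^2$, so that $\eta_{\rm lin}=2(p+1)/(p^2+1)$. Both sample maps preserve $[-1,1]$ for $\eta\le1$. At $\eta=1$, SGD lands on $x^*$ the first time it draws $f_2$, and stays there. Thus all moments converge at roughly $p/2$ times the linear threshold.

Next take the two-layer linear network with $f_i(x)=\frac{\lambda_i}4(x_1x_2-1)^2$ and $x^*=(1,1)$. Let $\lambda_1=\sqrt n$ and $\lambda_2=\dots=\lambda_n=1$. Here $\eta_{\rm lin}>1$ for every $n$. We will see that all moments diverge as soon as $\eta>4/\sqrt n$.

## 4. Sharpness of Minima Beyond the Edge of Stability

Proposition 4 concerns the worst perturbation at each time. It leaves open that every individual orbit is bounded, or that large excursions occur only for exceptional initializations. Our first main result excludes both possibilities.

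**Theorem 5 (Escape Above the Degree Threshold).** *Let $\mathcal L:\mathbb R^d\to\mathbb R$ be a polynomial of degree at most $p$, with $p\ge3$, and let $x^*$ be a local minimizer with $\eta\lambda_{\max}>p$. Set*
$$\rho=\frac{\log(p-1)}{\log(\eta\lambda_{\max}-1)}<1.$$

1. *Every neighborhood of $x^*$ contains a point whose GD orbit is unbounded.*
2. *Let $x_0=x^*+e^{-\tau}\xi$, where $\xi\sim\mathcal N(0,I_d)$ and $\tau$ is independent and uniform on $[0,T]$. For every $R>0$,*
$$\limsup_{T\to\infty}\ \mathbb P\Big(\sup_t\|x_t-x^*\|\le R\Big)\le\rho .$$

The proof is in Sec. 6.2. The minimum may lie on a manifold or on a singular set of minima, and the top eigenvalue may have any multiplicity. The bound $\rho$ is independent of $R$, of the dimension, and of the higher-order coefficients of the loss. We randomize the magnitude of the perturbation because the fate of a small perturbation can depend on its logarithmic scale.

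If the gradient of the degree-$p$ part of $\mathcal L$ has no nonzero real root, then $\|\psi(x)\|\ge2\|x\|$ outside a large ball. In that case the orbits that leave this ball tend to infinity.

The theorem also limits what step-size decay can achieve. Suppose that GD maps a compact convex set into itself. A step of smaller size is a convex combination of $x$ and $\psi(x)$, so every decay schedule keeps the iterates in the set. All minimizers in its interior have sharpness at most $p/\eta$, where $\eta$ is the *initial* step size.

A linear network of depth $h$ with the square loss has $p=2h$. One might expect networks to fall well short of the extremal example (1), but they do not.

**Proposition 6 (Tightness at Every Depth).** *Let $h\ge2$. Consider the linear network with complex scalar weights $F(z)=\operatorname{Im}(z_1\cdots z_h)$ on $\mathbb C^h=\mathbb R^{2h}$, with loss $\mathcal L=F^2/2$. The minimizer $(1,\dots,1)$ has sharpness $h$. For every $\eta<2=2h/\lambda_{\max}$ it confines GD, and the loss tends to zero along all nearby orbits.*

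*Proof.* The function $F$ is real-linear in each $z_j$. Thus $\langle z_j,\nabla_{z_j}F\rangle=F$ and $\|\nabla_{z_j}F\|=\prod_{k\ne j}|z_k|$. This gives the sharpness, and shows that one step satisfies
$$|z_j^+|^2=|z_j|^2-\eta F^2\Big(2-\eta\prod_{k\ne j}|z_k|^2\Big).$$
Choose $r>1$ with $\eta r^{2h-2}<2$. The set $\{\max_j|z_j|\le r\}$ is invariant, and summing the identity over time shows that $\sum_tF^2<\infty$ on it. ∎

Beyond polynomials, boundedness alone says nothing about the sharpness. For example, the minimum of $\sqrt{1+x^2}$ confines GD at every step size, with amplitude $\eta$. What survives is a tradeoff between sharpness and amplitude.

**Theorem 7 (Sharpness Versus Amplitude).** *Suppose that $\nabla\mathcal L$ extends holomorphically to a neighborhood of the complex ball $\|x-x^*\|\le S$, and that $\|\psi(x)-x^*\|\le KS$ on this ball, with $K\ge1$. If $x^*$ confines GD with amplitude $R<S$, then*
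$$\eta\lambda_{\max}\le2+\frac{\log K}{\log(S/R)}.$$

The proof is in App. II. Letting $R\to0$ recovers the constant $2$. For a polynomial one can take $K=O(S^{p-2})$, and letting $S\to\infty$ recovers the constant $p$. In between, if $\|\nabla\mathcal L\|\le\beta S$ on the complex ball of radius $S=eR$, then $\eta\lambda_{\max}\le2+\log(1+\eta\beta)$. The size of the nonlinear terms therefore enters only logarithmically.

## 5. The Worst Batch Determines the Stability of SGD

For SGD, the exponential growth in Prop. 4 is not enough. A given batch is drawn $t$ times in a row with probability $N^{-t}$, which can outweigh it. This is why quadratic losses obey an averaged criterion. We show that quadratic behavior along a whole line is the only exception.

**Definition 8 (Non-Quadratic Minimizer).** A loss is *non-quadratic* at a local minimizer $x^*$ if, for some top eigenvector $v$ of its Hessian at $x^*$, the Hessian matrix is not constant on the line $x^*+\mathbb Rv$.

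It suffices that the third derivative at $x^*$ applied once to $v$, or the fourth derivative applied twice to $v$, is a nonzero matrix. Signs play no role.

**Theorem 9 (Necessary Condition).** *Let a batch loss $\hat{\mathcal L}_{\mathcal B}$ be a polynomial of degree at most $p$. Let $x^*$ be a local minimizer of this batch loss at which it is non-quadratic and has sharpness $\lambda_{\mathcal B}$. Suppose that $\eta\lambda_{\mathcal B}>p$. Then for all $\delta,q>0$, SGD with $x_0$ uniform on $U_\delta$ satisfies*
$$\big(\mathbb E\|x_t-x^*\|^q\big)^{1/t}\underset{t\to\infty}{\longrightarrow}\infty,$$
*and*
$$\mathbb P\Big(\sup_t\|x_t-x^*\|>R\Big)=R^{-o(1)}\quad\text{as }R\to\infty .$$

Nothing is required of the other batches, so no amount of contraction on their part restores stability. The second conclusion says that the largest excursion has a heavier tail than any power law. The proof is in Sec. 6.3.

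Consider an interpolating minimizer, and let $\lambda^*=\max_{\mathcal B}\lambda_{\mathcal B}$. When the sample Hessians are positive definite, Mulayoff and Stich (2026) prove stability for $\eta<2/\lambda^*$. If a worst batch is non-quadratic, Thm. 9 therefore places the critical step size in the range
$$\frac{2}{\lambda^*}\ \le\ \eta_{\rm crit}\ \le\ \frac{p}{\lambda^*}.$$
Their example attains the left end, and the first example of Sec. 3.2 attains the right end. Their sufficient condition is thus necessary up to the factor $p/2$, whatever the dimension, sample size and batch size.

The same holds in overparameterized networks, where the Hessians are singular. By a *homogeneous model of degree $h$* we mean $f_i=\frac12(F_i-y_i)^2$, where each output $F_i$ is a homogeneous polynomial of degree $h\ge2$ in the parameters. Examples are bias-free networks with linear or monomial activations, and matrix or tensor sensing. In these models Def. 8 holds at every batch minimizer of positive sharpness (App. III).

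**Corollary 10 (Threshold for Networks).** *In a homogeneous model of degree $h$, let $F_i(x^*)=y_i$ for all $i$.*

1. *If $\eta\lambda^*>2h$, then SGD is not bounded in expectation at $x^*$. The constant $2h$ is optimal for every $h$, $n$ and $B$.*
2. *If $\eta\lambda^*<2$ and the gradients $\nabla F_i(x^*)$ are linearly independent, then SGD is bounded in expectation at $x^*$.*

Part 1 is proved in App. III. Part 2 is a perturbation of a known fact about relaxed projections, and we include its proof in App. IV for completeness. For $B=1$, part 1 says that one bounded moment forces $\|\nabla F_i(x^*)\|^2\le2h/\eta$ at *every* training point. In the linearized theory, control of the worst sample that is uniform in $n$ requires moments of growing order (cf. Ma and Ying, 2021).

Theorem 9 only needs a point that fits one batch, so it also applies without interpolation.

**Corollary 11 (Flatness Without Interpolation).** *Consider a homogeneous model of degree $h$ with $B=1$, and let $\bar x$ be any point. Suppose that SGD is bounded in expectation on the ball of radius $\delta$ around $\bar x$, and that $\|\nabla^2F_i\|\le\Lambda$ on this ball for all $i$. Then for every $i$,*
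$$\|\nabla F_i(\bar x)\|\le\Lambda\delta+\max\left\{\sqrt{\frac{2h}{\eta}},\ \frac{|F_i(\bar x)-y_i|}{\delta}\right\}.$$

The proof is in App. III.

## 6. Derivations

In this section we prove Thms. 5 and 9. We translate so that $x^*=0$. The map $\psi$ is the GD map of the loss in question, which is the batch loss in the case of Thm. 9, and $\lambda$ is the sharpness of that loss. We write
$$\nu=p-1,\qquad \mu=\eta\lambda-1,\qquad m=-\mu,\qquad\rho=\frac{\log\nu}{\log\mu}.$$
Thus $\deg\psi\le\nu$ and $\mu>\nu\ge2$.

### 6.1 The Unstable Curve as an Entire Function

The Jacobian $A=\mathcal D\psi(0)$ is symmetric with spectrum in $[-\mu,1]$. Hence $\|A\|=\mu$ and $(A/m)^t\to\Pi$, the orthogonal projection onto the top eigenspace of the Hessian. The following construction goes back to Poincaré (1890), and we prove the version we need in App. I.

**Lemma 12 (Poincaré Function).** *The maps $\Phi_t(w)=\psi^t(m^{-t}w)$ converge locally uniformly on $\mathbb C^d$ to an entire map $\Phi$. It is real on $\mathbb R^d$ and satisfies*
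$$\Phi(0)=0,\qquad\mathcal D\Phi(0)=\Pi,\qquad\psi(\Phi(w))=\Phi(mw),\qquad\log\|\Phi(w)\|\le C(1+\|w\|^\rho).$$

For real $w$ with $\Pi w\ne0$, the curve $\phi(z)=\Phi(zw)$ is nonconstant, and GD acts on it by $z\mapsto mz$.

### 6.2 Probability of Escape in Gradient Descent

An entire function of order $\rho$ can be small on at most a fraction $\rho$ of the real line, measured on a logarithmic scale. We prove this by the method of Carleman (1933).

**Lemma 13 (Density of Small Values).** *Let $\phi:\mathbb C\to\mathbb C^d$ be entire and nonconstant, with $\phi(0)=0$ and $\log\|\phi(z)\|\le C(1+|z|^\rho)$. Fix $R>0$. Let $\kappa(\tau)\in\{0,\frac12,1\}$ be the fraction of the two points $\pm e^\tau$ at which $\|\phi\|\le R$. Then*
$$\limsup_{T\to\infty}\frac1T\int_0^T\kappa(\tau)\,d\tau\le\rho .$$

*Proof.* Choose a smooth convex function $\chi$ with $0\le\chi'\le1$ that vanishes exactly on $(-\infty,\log R]$. Since $\log\|\phi\|$ is subharmonic,
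$$u(\tau,\theta)=\chi\big(\log\|\phi(e^{\tau+i\theta})\|\big)$$
is smooth and nonnegative, and $u_{\tau\tau}+u_{\theta\theta}\ge0$. Let $Q(\tau)=\int_0^{2\pi}u^2\,d\theta$. Integrating by parts in $\theta$ gives
$$Q''=2\int u_\tau^2+2\int uu_{\tau\tau}\ \ge\ 2\int u_\tau^2+2\int u_\theta^2 .$$
Thus $Q$ is convex. It vanishes for very negative $\tau$, and by Liouville's theorem it is not identically zero. Hence $Q>0$ and $Q'>0$ on some half-line $[\tau_0,\infty)$.

By Cauchy–Schwarz, $\int u_\tau^2\ge(Q')^2/(4Q)$. If $\kappa(\tau)=\frac12$, then $u(\tau,\cdot)$ vanishes at a point of the circle. If $\kappa(\tau)=1$, it vanishes at two antipodal points. Wirtinger's inequality on arcs of length $2\pi$ or $\pi$, respectively, gives $\int u_\theta^2\ge\kappa^2Q$. Therefore, on $[\tau_0,\infty)$,
$$Q''\ge\frac{(Q')^2}{2Q}+2\kappa^2Q\ge2\kappa Q'.$$
Integrating this inequality, and then using convexity and the growth bound, we get for large $T$
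$$Q'(\tau_0)\exp\Big(2\int_{\tau_0}^T\kappa\Big)\le Q'(T)\le Q(T+1)\le C'e^{2\rho T}.$$
Taking logarithms proves the lemma. ∎

*Proof of Theorem 5.* Fix a real $w$ with $\Pi w\ne0$, let $\phi(z)=\Phi(zw)$, and define
$$E_R=\{s\in\mathbb R\setminus\{0\}:\ \|\phi(m^js)\|\le R\ \text{ for all }j\in\mathbb Z\}.$$
Let $\kappa_R(\tau)$ be the fraction of the points $\pm e^\tau$ that lie in $E_R$. Since $mE_R=E_R$, this function has period $\ell=\log\mu$. It is bounded above by the function $\kappa$ of Lemma 13, so
$$\frac1\ell\int_0^\ell\kappa_R(\tau)\,d\tau\le\rho\qquad\text{for every }R.\tag{2}$$

The sets $E_R$ increase with $R$, and $\rho<1$. By (2) and monotone convergence, some $s\ne0$ lies in none of them. The points $\phi(m^{-k}s)$ tend to $0$ as $k\to\infty$, and the orbit $\{\phi(m^{t-k}s)\}_{t\ge0}$ of each of them is unbounded. This proves part 1.

For part 2, fix $R$. If $s\ne0$ is not in $E_R$, then $\|\phi(m^js)\|>R$ for some $j$. By Lemma 12,
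$$\psi^{k+j}(m^{-k}sw)=\Phi_{k+j}(m^jsw)\underset{k\to\infty}{\longrightarrow}\phi(m^js).$$
So the orbit of $m^{-k}sw$ leaves $U_R$ for all large $k$.

Let $J_w(\tau)$ be the fraction of the two initializations $\pm e^\tau w$ whose orbits stay in $U_R$. The pairs $\{\pm e^{\tau-k\ell}\}$ and $\{\pm m^{-k}e^\tau\}$ coincide. Hence $\limsup_kJ_w(\tau-k\ell)\le\kappa_R(\tau)$ for every $\tau$. The reverse Fatou lemma and (2) give
$$\limsup_{k\to\infty}\frac1\ell\int_0^\ell J_w(\tau-k\ell)\,d\tau\le\rho .$$
Averaging over $k$ yields
$$\limsup_{T\to\infty}\frac1T\int_0^TJ_w(-\tau)\,d\tau\le\rho .$$
Finally, $\Pi\xi\ne0$ almost surely, and $\xi$ is symmetric. The probability in the theorem therefore equals $\mathbb E\big[\frac1T\int_0^TJ_\xi(-\tau)\,d\tau\big]$. A second use of the reverse Fatou lemma completes the proof. ∎

### 6.3 Necessary Condition for Stability of SGD

We now prove Thm. 9. Let $M_t=\max_{x\in U_\delta}\|\psi^t(x)\|$. The main step is to improve the exponential bound of Prop. 4 to
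$$M_t^{1/t}\longrightarrow\infty.\tag{3}$$
Let $v$ be a unit top eigenvector as in Def. 8, and write
$$\phi(z)=\Phi(zv)=\sum_{k\ge1}a_kz^k,\qquad a_1=v,\quad a_k\in\mathbb R^d.$$

**Case 1: $\phi$ is not a polynomial.** The polynomial $P_t(z)=\psi^t(zv)$ has degree at most $\nu^t$ and is bounded by $M_t$ on $[-\delta,\delta]$. By Lemma 3(b), it is bounded by $eM_t$ on the circle of radius $\delta\nu^{-t}$. By Cauchy's estimate, its coefficient of $z^k$ has norm at most $eM_t(\nu^t/\delta)^k$.

On the other hand, $P_t(z)=\Phi_t(m^tzv)$. For fixed $k$, Lemma 12 shows that this coefficient equals $m^{kt}(a_k+o(1))$ as $t\to\infty$. Hence
$$\liminf_{t\to\infty}M_t^{1/t}\ge(\mu/\nu)^k\qquad\text{whenever }a_k\ne0 .$$
There are infinitely many such $k$, and $\mu>\nu$, so (3) follows.

**Case 2: $\phi$ is a polynomial.** Here the orbits on the curve grow only exponentially, and we use the Jacobian along the curve instead. The matrix $A(z)=\mathcal D\psi(\phi(z))$ is a polynomial in $z$. Its coefficients are real and *symmetric*, because $\psi$ is a gradient step.

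Suppose that $A(z)$ were constant. Differentiating $\phi(mz)=\psi(\phi(z))$ would give $m^ka_k=Aa_k$ for all $k$. Since $\|A\|=\mu<\mu^k$ for $k\ge2$, this forces $\phi(z)=zv$. The Hessian would then be constant on $\mathbb Rv$, contrary to Def. 8.

So $A(z)$ has degree $j\ge1$ and a leading coefficient $W\ne0$. By the chain rule,
$$\mathcal D\psi^t(\phi(z))=A(m^{t-1}z)\cdots A(mz)A(z).$$
This polynomial has degree at most $jt$, and its coefficient of $z^{jt}$ is $m^{jt(t-1)/2}W^t$. Symmetry gives $\|W^t\|=\|W\|^t$.

Choose $\varepsilon>0$ with $\phi([-\varepsilon,\varepsilon])\subset U_{\delta/2}$. Applying Lemma 3(a) along segments shows that $\|\mathcal D\psi^t\|\le2\nu^tM_t/\delta$ on $U_{\delta/2}$. Lemma 3(d) now yields
$$\mu^{jt(t-1)/2}\,\|W\|^t\le\Big(\frac2\varepsilon\Big)^{jt}\,\frac{2\nu^tM_t}{\delta}.$$
Thus $\log M_t$ grows at least quadratically in $t$, and (3) follows again.

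**From the maximum to the expectation.** Let $y_t\in U_\delta$ attain $M_t$. For any $x\in U_\delta$, the polynomial $s\mapsto\psi^t(y_t+s(x-y_t))$ is bounded by $M_t$ on $[0,1]$. By Lemma 3(c), its derivative there has norm at most $2\nu^{2t}M_t$. At $s_t=1/(4\nu^{2t})$, its norm is therefore at least $M_t/2$.

As $x$ ranges over $U_\delta$, the points $y_t+s_t(x-y_t)$ fill a ball inside $U_\delta$ of relative volume $s_t^d$. Independently of $x_0$, the first $t$ batches all equal $\mathcal B$ with probability $N^{-t}$. Hence
$$\mathbb P\big(\|x_t\|\ge M_t/2\big)\ge4^{-d}\,(N\nu^{2d})^{-t}.\tag{4}$$
Together with (3), this gives $(\mathbb E\|x_t\|^q)^{1/t}\to\infty$.

For the tail, fix $b>1$ and take $t=\lceil\log R/\log b\rceil$. For large $R$, (3) gives $M_t/2>R$. Then (4) gives
$$\mathbb P(\|x_t\|>R)\ge c\,R^{-\log(N\nu^{2d})/\log b},$$
with $c>0$ independent of $R$. Since $b$ is arbitrary, the proof is complete. ∎

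## 7. Related Work

**GD beyond the linear threshold.** Cohen et al. (2021) documented training at the edge of stability. Chen and Bruna (2023) and Mulayoff and Stich (2026) derived conditions for stable period-2 cycles. Gan (2026) and MacDonald and Vidal (2026) studied the dynamics near manifolds of minima. These analyses are local, and they do not bound the step sizes at which the motion can remain bounded.

Divergence thresholds have been computed in specific quartic models. Lewkowycz et al. (2020) found the value $4/\lambda$ for a two-layer linear network, and Zhu et al. (2024) studied it in neural quadratic models. Meltzer et al. (2023) gave sufficient conditions for a catapult phase through the decrease of the weight norm, and the proof of Prop. 6 is a layerwise version of their computation. Chen et al. (2024) classified the phases of a cubic map arising in quadratic regression. Liang and Montúfar (2025) found the critical step size for scalar factorization. Hofmann (2026) described the Chebyshev endpoint of the cubic map and analyzed deeper scalar chains. These results rely on the explicit form of the updates. To our knowledge, no bound valid for all losses of a given degree was known, even for degree four.

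**Stability of SGD.** The moment theory of linearized SGD is due to Wu et al. (2018), Ma and Ying (2021), and Mulayoff and Michaeli (2024). Chemnitz and Engel (2025) related convergence with positive probability to a Lyapunov exponent. Gürbüzbalaban et al. (2021) derived power-law tails for quadratic losses. The idea of repeating one batch, used in (4), is taken from Mulayoff and Stich (2026). A similar rare-event mechanism makes the moments of the Euler–Maruyama scheme diverge (Hutzenthaler et al., 2011). Our contribution here is to derive the required growth (3) from the Hessian, with no coercivity assumption on the loss.

**Multipliers of polynomial maps.** In one complex variable, the Pommerenke–Levin–Yoccoz inequality bounds the multiplier of a fixed point in terms of the degree, provided the Julia set is connected (see Hubbard, 1993). Eremenko and Levin (1989) obtained bounds of this kind from the order of the Poincaré function, and related ideas appear for real Hénon maps in Bedford and Smillie (2004). Sections 6.1 and 6.2 adapt these classical tools to gradient maps in any dimension.

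## 8. Conclusion, Limitations, and Future Directions

For polynomial losses, nonlinear stability implies flatness, with the degree of the loss in place of the constant $2$. Any conclusion drawn from the bound $\lambda_{\max}\le2/\eta$ therefore holds, with $p/\eta$ instead, at every minimum that confines GD. For SGD, the worst batch determines boundedness in expectation up to the factor $p/2$, unless its Hessian is constant along its sharpest directions. Both constants are optimal.

**Limitations and future directions.** Our conditions concern a neighborhood of a minimum. They do not exclude a single bounded trajectory that passes near a sharper one. The exact position of the threshold between $2$ and $p$ depends on the model, and we do not claim that the probability bound $\rho$ is optimal.

For SGD, our expectations include a random initialization, and the proof of divergence uses rare events. The result is thus compatible with convergence in most runs.

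For ReLU networks, Thm. 5 applies only within a fixed activation pattern, where it shows that the escaping orbits either travel far or change the pattern. Whether a comparable argument explains the empirical constant of about $12$ for these networks (Lewkowycz et al., 2020) remains open.

# Appendix

## I. Proof of Lemma 12

**A uniform bound.** Since $\|A\|=\mu$, there is $C_0$ such that $\|\psi(x)\|\le\mu\|x\|(1+C_0\|x\|)$ on the complex unit ball. Choose $0<r\le\frac12$ with $\exp(2C_0r/(\mu-1))\le2$. For $\|w\|\le r$, induction on $j\le t$ gives
$$\|\psi^j(m^{-t}w)\|\le r\mu^{j-t}\prod_{i<j}\big(1+2C_0r\mu^{i-t}\big)\le2r\mu^{j-t}.$$
Thus every $\Phi_t$ is bounded by $2r$ on the ball of radius $r$. By Cauchy's estimates, the $\Phi_t$ are uniformly Lipschitz on the ball of radius $r/2$, and $\Phi_t(w)=(A/m)^tw+O(\|w\|^2)$ there, uniformly in $t$.

**Convergence.** The definition of $\Phi_t$ gives
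$$\Phi_{k+j}(w)=\psi^k\big(\Phi_j(m^{-k}w)\big)=\Phi_k\big(m^k\Phi_j(m^{-k}w)\big).\tag{5}$$
For $\|w\|\le r/4$, the last argument equals $(A/m)^jw+O(\mu^{-k})$. Hence, for all large $k$ and all $j$,
$$\|\Phi_{k+j}(w)-\Phi_k(\Pi w)\|\le C\big(\|(A/m)^j-\Pi\|+\mu^{-k}\big).$$
Choosing first $k$ and then $j$ large shows that $(\Phi_t)$ is uniformly Cauchy on this ball. The first equality in (5), with $k$ fixed, extends the convergence to the ball of radius $\mu^kr/4$.

The limit $\Phi$ is therefore entire, with $\Phi(0)=0$ and $\mathcal D\Phi(0)=\Pi$. It is real on $\mathbb R^d$ because each $\Phi_t$ is. Passing to the limit in $\Phi_{t+1}(mw)=\psi(\Phi_t(w))$ gives the functional equation.

**Growth.** Since $\deg\psi\le\nu$ and $\nu\ge2$, there is $c\ge1$ such that
$$c\,(1+\|\psi(x)\|)\le\big(c\,(1+\|x\|)\big)^\nu\qquad\text{on }\mathbb C^d.$$
For $\|w\|\le\mu^k$, we iterate this bound in $\Phi(w)=\psi^k(\Phi(m^{-k}w))$ and obtain $\log\|\Phi(w)\|\le C\nu^k=C\mu^{k\rho}$. Taking the least admissible $k\ge0$ proves the growth bound. ∎

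## II. Proof of Theorem 7

Let $x^*=0$, let $v$ be a unit top eigenvector, and take $\delta\le R$ from Def. 1. For real $\zeta$ define $G_t(\zeta)=\psi^t(\delta\sin(\zeta)\,v)$, so that $\|G_t\|\le R$ on $\mathbb R$. Set
$$\theta=\frac{\log(S/R)}{\log(KS/R)}\in(0,1],$$
and choose $b>0$ with $\delta\cosh b\le S$.

We claim that $G_t$ extends continuously to the strip $|\operatorname{Im}\zeta|\le b\theta^t$, is holomorphic in its interior, and has norm at most $S$ there. For $t=0$ this follows from the choice of $b$.

Suppose that the claim holds for $t$. Then $G_{t+1}=\psi\circ G_t$ extends to the same strip. Its norm is at most $KS$ on the strip and at most $R$ on the real axis. Hadamard's three-lines theorem, applied to each half of the strip, gives
$$\|G_{t+1}(\zeta)\|\le R\,(KS/R)^a\qquad\text{when }|\operatorname{Im}\zeta|=a\,b\theta^t,\quad0\le a\le1 .$$
For $a\le\theta$ the right-hand side is at most $S$, which proves the claim for $t+1$.

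Cauchy's estimate at the origin now gives
$$\delta\,|1-\eta\lambda_{\max}|^t=\|G_t'(0)\|\le\frac{S}{b\theta^t}.$$
Letting $t\to\infty$, we obtain $\eta\lambda_{\max}-1\le1/\theta=1+\log K/\log(S/R)$. ∎

## III. Models with the Square Loss

**Homogeneous models are non-quadratic.** Euler's identity and the Cauchy–Schwarz inequality give
$$\langle x,\nabla\hat{\mathcal L}_{\mathcal B}(x)\rangle=\frac hB\sum_{i\in\mathcal B}(F_i-y_i)F_i=2h\,\hat{\mathcal L}_{\mathcal B}(x)+O\Big(\sqrt{\hat{\mathcal L}_{\mathcal B}(x)}\Big).$$
Let $x^*$ be a local minimizer of the batch loss with sharpness $\lambda>0$ and unit top eigenvector $v$. Suppose that the Hessian were constant on the line $x=x^*+sv$. On that line the gradient would be $\lambda sv$, and the loss would be $\hat{\mathcal L}_{\mathcal B}(x^*)+\lambda s^2/2$. Dividing the identity by $s^2$ and letting $s\to\infty$ gives $\lambda=h\lambda$. This is impossible for $h\ge2$.

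**General polynomial models with $B=1$.** Biases and non-monomial activations destroy homogeneity, but Def. 8 remains easy to check. Let $F_i(x^*)=y_i$ and $\nabla F_i(x^*)=\sqrt\lambda\,v$, with $\lambda>0$ and $\|v\|=1$. Suppose that
$$\nabla^2f_i=\nabla F_i\nabla F_i^{\mathrm T}+(F_i-y_i)\nabla^2F_i$$
is constant on the line $x^*+sv$. Then $f_i=\lambda s^2/2$ and $\nabla f_i=\lambda sv$ on the line, which forces $F_i-y_i=\sqrt\lambda\,s$ and $\nabla F_i=\sqrt\lambda\,v$. It follows that $\nabla^2F_i$ vanishes on the line. So $f_i$ is non-quadratic at $x^*$ whenever $\nabla^2F_i(x^*)\ne0$.

**Proof of Corollary 10, part 1.** Apply Thm. 9 to a worst batch, with $p=2h$. For optimality, take $n$ copies of the network in Prop. 6 with disjoint parameters, so that $F_i=\operatorname{Im}(z_{i1}\cdots z_{ih})$ and $y_i=0$. At the point where all weights equal one, the gradients are linearly independent and $\lambda^*=h/B$. An SGD step applies the GD map of Prop. 6, with step size $\eta/B$, to each copy in the batch. For $\eta<2B=2h/\lambda^*$, the product of the invariant sets from that proof is preserved by every batch. ∎

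**Proof of Corollary 11.** Put $g=\|\nabla F_i(\bar x)\|-\Lambda\delta$. We may assume that $g>|F_i(\bar x)-y_i|/\delta$, since otherwise the bound holds. Throughout the ball, the derivative of $F_i$ in the unit direction of $\nabla F_i(\bar x)$ is at least $g>0$. Hence $F_i(x^*)=y_i$ at some interior point $x^*$ of the ball. This point minimizes $f_i$ and has sharpness $\|\nabla F_i(x^*)\|^2\ge g^2$. Boundedness in expectation passes to any smaller ball around $x^*$, so Thm. 9 gives $\eta g^2\le2h$. ∎

## IV. Proof of Corollary 10, Part 2

The linear step below is the finite-length property of relaxed projections (Güntürk and Thao, 2019). The path-length seminorm is a standard device for switched linear systems (Vladimirov et al., 2000).

Let $r(x)=(F_i(x)-y_i)_{i=1}^n$, let $J$ be its Jacobian at $x^*$, and set $\Gamma=\frac\eta BJJ^{\mathrm T}\succ0$. Let $P_{\mathcal B}$ be the coordinate projection onto a batch, and put $c=2-\eta\lambda^*>0$. The principal submatrices satisfy $\|\Gamma_{\mathcal B\mathcal B}\|=\eta\lambda_{\mathcal B}\le2-c$.

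**The linear system.** Consider $r_{t+1}=r_t-\Gamma P_{\mathcal B_t}r_t$ for an arbitrary finite sequence of batches, and let $s_t=\|P_{\mathcal B_t}r_t\|$. For an index set $I\supseteq\mathcal B_t$, the energy $\mathcal E_I(r)=r_I^{\mathrm T}(\Gamma_{II})^{-1}r_I$ satisfies
$$\mathcal E_I(r_{t+1})\le\mathcal E_I(r_t)-cs_t^2.\tag{6}$$
We claim that $\sum_ts_t\le C_k\max_ts_t$ whenever the union of the batches has at most $k$ elements. We use induction on $k$, the case $k=0$ being the empty run.

Let the union be $I$, with $|I|=k$. Cut the run into consecutive shortest blocks whose batches cover $I$, followed by a possibly empty remainder. Let $\sigma_j$ be the largest $s_t$ in piece $j$, and let $e_j$ be the energy $\mathcal E_I$ at its start. Without its last step, each piece uses fewer than $k$ indices. Its sum of $s_t$ is therefore at most $(C_{k-1}+1)\sigma_j$.

In a complete block, every coordinate in $I$ has modulus at most $\sigma_j$ at some time, and it varies by at most $\|\Gamma\|(C_{k-1}+1)\sigma_j$. Hence $e_j\le C\sigma_j^2$ for a constant $C>c$ that does not depend on the run. By (6), $e_{j+1}\le(1-c/C)e_j$ for complete blocks, and $\sigma_j^2\le e_j/c$ for all pieces. Summing a geometric series gives $\sum_ts_t\le C'\sqrt{e_1}\le C''\sigma_1$, which proves the claim.

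Let $V(r)$ be the supremum of $\sum_ts_t$ over all finite runs that start at $r$. By the claim and by (6) with $I=\{1,\dots,n\}$, we have $V(r)\le C_V\|r\|$. Moreover, $V$ is a seminorm, and by definition
$$V(r-\Gamma P_{\mathcal B}r)\le V(r)-\|P_{\mathcal B}r\|.$$

**The nonlinear system.** For $x\in U_\varepsilon$ with $\varepsilon\le1$, a step $x\mapsto x^+$ on the batch $\mathcal B$ satisfies
$$\|x^+-x\|\le L_1\|P_{\mathcal B}r(x)\|,\qquad\|r(x^+)-r(x)+\Gamma P_{\mathcal B}r(x)\|\le L_2\,\varepsilon\,\|P_{\mathcal B}r(x)\|,$$
with $L_1,L_2$ independent of $\varepsilon$. The second bound holds because the Jacobian of $r$ is $J+O(\varepsilon)$ on the segment from $x$ to $x^+$. Choose $\varepsilon$ with $C_VL_2\varepsilon\le\frac12$. Then
$$V(r(x^+))\le V(r(x))-\tfrac12\|P_{\mathcal B}r(x)\|.$$
The steps taken before the first exit from $U_\varepsilon$, including the exit step, thus have total length at most $2L_1V(r(x_0))\le L_3\|x_0-x^*\|$. If $\|x_0-x^*\|\le\varepsilon/(1+L_3)$, no sequence of batches can leave $U_\varepsilon$. In particular, SGD is bounded in expectation at $x^*$. ∎
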